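# The value of a warm start and the size of local upper bound sets in multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enclosure algorithms for multi-objective optimization can be started from any enclosure $B$ that contains the nondominated set in its interior. We determine the worst-case value of such a warm start. For fixed $B\subseteq\mathbb R^m$ and $\varepsilon\to0$, the least number of scalarized subproblems that guarantees width $\varepsilon$ for all problems compatible with $B$ is $(\kappa(B)+o(1))\,\varepsilon^{1-m}$. Here $\kappa(B)$ is the supremum, over monotone surfaces in $B$, of the integral of the smallest component of the unit normal. The lower bound holds for all monotone scalarizations, and two rounds of Pascoletti–Serafini problems attain it.

To treat sparse nondominated sets, we prove an upper bound theorem at finite precision. At most $M^k$ points with at most $M$ values per component have $O_m(M^{mk/(k+1)})$ local upper bounds in a box. This is sharp if $k$ is a positive integer and $k+1$ divides $m$, and it gives a corresponding bound on the number of subproblems. We assume only continuous objectives and a compact feasible set. The lower bounds on the number of subproblems concern methods that access the problem through subproblems alone.

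**Key Words:** multi-objective optimization, enclosure, warm start strategies, local upper bounds, oracle complexity

**Mathematics subject classifications (MSC 2020):** 90C29, 90C60, 90C11, 05D05

## 1 Introduction

The nondominated set of a multi-objective optimization problem is usually infinite and has to be approximated. For $m\ge2$ continuous functions $f_i\colon\mathbb R^d\to\mathbb R$ and a nonempty compact set $S\subseteq\mathbb R^d$ we study

$$\min_x\ f(x)=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad x\in S.\tag{MOP}$$

An enclosure [7] is a union of boxes that covers the nondominated set $\mathcal N$, and its quality is measured by its width. Criterion space algorithms such as BAMOP [8] and AdEnA [9] reduce the width by solving single-objective subproblems. In the experiments of [9], these account for almost all of the computation time. See [6] for a recent survey.

Eichfelder and Warnow [9] generalized the local upper bounds of [13] so that the computation can start from an arbitrary enclosure $B$. Their analysis gives $O(\operatorname{vol}(B)\,\varepsilon^{-m})$ iterations for width $\varepsilon$ [9, Theorem 5.2]. Their warm start saved about 12 percent of the time in the median and sometimes increased it, and they note that a general understanding of the effect is hard to obtain. Grid arguments in the spirit of [14] give the order $\varepsilon^{1-m}$, but do not say which property of $B$ determines the cost.

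Our first main result, Theorem 4.2, identifies this property. The optimal worst-case number $W(B,\varepsilon)$ of subproblems satisfies

$$\lim_{\varepsilon\to0}\varepsilon^{m-1}W(B,\varepsilon)=\kappa(B):=\sup_P\int_{\partial P\cap B}\min_i\nu_i\,d\sigma .$$

Here $P$ ranges over closed upper sets, $\nu$ is the inner unit normal, and $\sigma$ is surface measure. The volume of $B$ does not determine this quantity. For instance, the warm start tested in [9] has the same $\kappa$ as its bounding box.

The proof is related to Dilworth's theorem [4] and to projection inequalities for antichains [10]. Asymptotic covering numbers of regular Pareto fronts are studied in [16]. In our setting the front is unknown, may be irregular, and has to be bounded from both sides.

If $\mathcal N$ is sparse, for instance because there are few continuous variables, one hopes for a smaller exponent than $m-1$. The obstacle is the number of local upper bounds. For $n$ points it is $O(n^{\lfloor m/2\rfloor})$, which is tight in terms of $n$ alone [12, 13]. If each component takes at most $M$ values, it is also $O(M^{m-1})$. Our second main result, Theorem 5.1, gives the bound

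$$O\big(M^{mk/(k+1)}\big)\qquad\text{for } n\le M^k .$$

For $n=M^k$ this improves both exponents whenever $m/\lfloor m/2\rfloor<k+1<m$. For $m=12$ and $n=M^2$, the earlier bounds are $M^{12}$ and $M^{11}$, while the true order is $M^8$.

An analogous exponent is known for Delaunay triangulations of well-distributed samples of polyhedra [2]. Our theorem needs no assumption on the distribution of the points. Its proof adapts the random ordering argument behind the Caro–Wei bound [1] and the satisfiability coding lemma [15] to entropies of binary digits.

Section 2 fixes the notation and the model of computation. Section 3 studies $\kappa(B)$, and Section 4 presents an algorithm that attains it. Section 5 contains the upper bound theorem, which is applied to a rounded variant of AdEnA in Section 6.

## 2 Notations and Definitions

The number $m$ is fixed, and $[m]:=\{1,\dots,m\}$. Relations between vectors are componentwise. We write $e$ for the all-ones vector, $e^i$ for the unit vectors, and $\|\cdot\|$ for the maximum norm. The vector $y_{-i}=\pi_i(y)$ arises from $y$ by deleting component $i$. A set is *stable* if no two distinct points of it are comparable.

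The nondominated set $\mathcal N$ consists of the minimal points of $f(S)$. These are also the minimal points of the upper image $P_f:=f(S)+\mathbb R^m_+$.

**Definition 2.1** *For finite sets $L,U\subseteq\mathbb R^m$ let $\mathcal A(L,U):=(L+\mathbb R^m_+)\cap(U-\mathbb R^m_+)$. This set is an enclosure if it contains $\mathcal N$. Its width is*
$$w(\mathcal A(L,U)):=\max\Big\{\min_{i\in[m]}(u_i-l_i)\ \Big|\ l\in L,\ u\in U,\ l\le u\Big\}.$$

For $t\ge0$ it follows directly that

$$w(\mathcal A)\ge t\iff\text{there is } y \text{ with } y\in\mathcal A \text{ and } y+te\in\mathcal A.\tag{2.1}$$

Warm starts are specified as in [9, Assumption 4.3].

**Assumption 2.2** *The initial enclosure is $B=\mathcal A(L',U')$ with finite stable sets $L',U'$, and $\mathcal N\subseteq\operatorname{int}(B)$.*

We use the update procedures of [9, Algorithms 1 and 2]. The call UpdateLUB$(U,y)$ returns the maximal points of $(U-\mathbb R^m_+)\setminus(y+\operatorname{int}\mathbb R^m_+)$. The call UpdateLLB$(L,y)$ returns the minimal points of $(L+\mathbb R^m_+)\setminus(y-\operatorname{int}\mathbb R^m_+)$. Both results are finite and stable. The first update removes no nondominated point if $y\in P_f$, and the second removes none if $y\notin\operatorname{int}(P_f)$.

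For $l<u$, update points come from the Pascoletti–Serafini problem

$$\min_{x,t}\ t\quad\text{s.t.}\quad f(x)\le l+t(u-l),\quad x\in S,\ t\in\mathbb R.\tag{SUP$(l,u)$}$$

For an optimal solution $(\bar x,\bar t)$ we put $\bar y:=f(\bar x)$ and $\hat y:=l+\bar t(u-l)$. Then $\bar y\le\hat y$ and $\hat y\in\partial P_f$. Thus $\bar y$ may be used to update $U$, and $\hat y$ to update $L$.

**Definition 2.3** *A scalarization is a lower semicontinuous, nondecreasing function $g\colon\mathbb R^m\to\mathbb R\cup\{+\infty\}$. Solving its subproblem returns $f(\bar x)$ for some minimizer $\bar x$ of $g\circ f$ on $S$, or reports that the minimum is $+\infty$.*

*A method receives $\varepsilon,L',U'$ and learns about (MOP) only through adaptively chosen subproblems. It must return an enclosure of width at most $\varepsilon$ for every (MOP) satisfying Assumption 2.2, whichever minimizers are returned. We denote by $W(B,\varepsilon)$ the least worst-case number of subproblems of a deterministic method.*

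Besides (SUP$(l,u)$), this covers weighted sums, Tchebycheff problems, upper bounds on objectives, and disjunctive constraints that exclude dominated regions. Throughout, we count subproblems and no other operations.

## 3 The capacity of an initial enclosure

Let $\mathcal P$ be the family of closed sets $P=P+\mathbb R^m_+$ other than $\emptyset$ and $\mathbb R^m$. For $P\in\mathcal P$ put

$$\varphi_P(y):=\min\{t\in\mathbb R\mid y+te\in P\}.$$

This function is nonincreasing and satisfies $\varphi_P(y+te)=\varphi_P(y)-t$. Hence it is 1-Lipschitz. Conversely, every real function $\varphi$ with these two properties equals $\varphi_P$ for $P=\{\varphi\le0\}$.

The boundary $\partial P=\{\varphi_P=0\}$ is a Lipschitz graph over the hyperplane $e^\perp$. Let $\sigma$ be its $(m-1)$-dimensional Hausdorff measure. By Rademacher's theorem, $\varphi_P$ is differentiable at $\sigma$-almost every point of $\partial P$. There the Euclidean unit normal $\nu\ge0$ satisfies $\nabla\varphi_P=-\nu/(e^\top\nu)$. For Borel sets $\Gamma\subseteq\partial P$, the area formula [11, §3.2] gives

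$$\int_\Gamma\nu_i\,d\sigma=\int_{\mathbb R^{m-1}}|\Gamma\cap\pi_i^{-1}(z)|\,dz\ \ge\ \operatorname{vol}(\pi_i(\Gamma)).\tag{3.1}$$

**Definition 3.1** *For $P\in\mathcal P$ let $J_B(P):=\int_{\partial P\cap B}\min_i\nu_i\,d\sigma$. The capacity of $B$ is $\kappa(B):=\sup_{P\in\mathcal P}J_B(P)$.*

The capacity is finite because $B$ is bounded and the graphs have a common Lipschitz constant. We need two further observations.

First, $\partial B$ does not contribute to $J_B(P)$. It lies in finitely many hyperplanes $\{y_j=c\}$, and by (3.1) the integral of $\nu_i$, $i\ne j$, vanishes on each of them.

Second, a point $p\in\partial P$ with $\nu(p)>0$ is minimal in $P$. Indeed, for $p'\le p$ with $p'\neq p$, the derivative of $\varphi_P$ at $p$ in direction $p'-p$ is positive, so $p'\notin P$ by monotonicity. Consequently $J_B(P_f)$ is the same for all $B\supseteq\mathcal N$. We denote it by $J(\mathcal N)$.

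The next two lemmas relate $J_B$ to a packing problem and to a covering problem.

**Lemma 3.2** *Let $P\in\mathcal P$ and $\eta>0$. For all sufficiently small $h>0$ there is a stable set $Y\subseteq h\mathbb Z^m$ with $Y+[0,he]\subseteq\operatorname{int}(B)$ and $|Y|\ge(J_B(P)-\eta)h^{1-m}$.*

*Proof.* Choose a compact set $K\subseteq\partial P\cap\operatorname{int}(B)$ with $\int_K\min_i\nu_i\,d\sigma>J_B(P)-\eta$. Define

$$D_h:=\{p+se\mid p\in K,\ 0\le s<\min_i\varphi_P(p-he^i)\}.$$

Every $y\in D_h$ satisfies $y\in P$ and $y-he^i\notin P$ for all $i$. The map $(p,s)\mapsto p+se$ is injective with Jacobian $e^\top\nu(p)$. Moreover, $\varphi_P(p-he^i)/h$ lies in $[0,1]$ and tends to $\nu_i/(e^\top\nu)$ almost everywhere. Dominated convergence yields

$$\frac{\operatorname{vol}(D_h)}h=\int_K(e^\top\nu)\min_i\frac{\varphi_P(p-he^i)}h\,d\sigma\ \longrightarrow\ \int_K\min_i\nu_i\,d\sigma .$$

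By averaging, some shift $a\in[0,h)^m$ satisfies $|D_h\cap(a+h\mathbb Z^m)|\ge\operatorname{vol}(D_h)h^{-m}$. This intersection is stable. Otherwise it would contain points $y'\le y-he^i$ for some $i$, which would put $y-he^i$ in $P$.

Let $Y$ be its translate by $-a$. Then $Y+[0,he]$ lies within distance $2h$ of $K$, and hence in $\operatorname{int}(B)$ for small $h$. □

A *cylinder system* is a tuple $E=(E_1,\dots,E_m)$ of finite unions of bounded open boxes in $\mathbb R^{m-1}$. It covers the open set $C(E):=\bigcup_i\pi_i^{-1}(E_i)$ and has size $|E|:=\sum_i\operatorname{vol}(E_i)$. We also put

$$\Gamma(P,\gamma):=\{y\in B\mid|\varphi_P(y)|\le\gamma\}.$$

**Lemma 3.3** *Let $\eta>0$.*

*(i) For every $P\in\mathcal P$ there are $\gamma>0$ and a cylinder system $E$ with $|E|\le J_B(P)+\eta$ and $\Gamma(P,\gamma)\subseteq C(E)$.*

*(ii) There are $\gamma>0$ and finitely many cylinder systems of size at most $\kappa(B)+\eta$ such that, for every $P\in\mathcal P$, one of them covers $\Gamma(P,\gamma)$.*

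*Proof.* (i) Partition $\partial P\cap B$ into Borel sets $\Gamma_1,\dots,\Gamma_m$ such that $\nu_i=\min_j\nu_j$ almost everywhere on $\Gamma_i$. By (3.1), $\sum_i\operatorname{vol}(\pi_i(\Gamma_i))\le J_B(P)$.

Cover each $\pi_i(\Gamma_i)$ by countably many open boxes of total volume at most $\operatorname{vol}(\pi_i(\Gamma_i))+\eta/m$. The cylinders over these boxes cover the compact set $\partial P\cap B$, so finitely many suffice. They define $E$. As $\gamma\downarrow0$, the compact sets $\Gamma(P,\gamma)$ decrease to $\partial P\cap B$. Hence one of them lies in $C(E)$.

(ii) For $\gamma\le1$ we only need to consider those $P$ with $\Gamma(P,1)\ne\emptyset$. By the Arzelà–Ascoli theorem, their functions $\varphi_P$ form a compact family under locally uniform convergence.

For each such $P$ take $E^P$ and $\gamma_P\le1$ from (i). If $|\varphi_{P'}-\varphi_P|<\gamma_P/2$ on $B$, then $\Gamma(P',\gamma_P/2)\subseteq C(E^P)$. Finitely many of these neighborhoods cover the family. Let $\gamma$ be the smallest of the corresponding numbers $\gamma_P/2$. □

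The two lemmas give a combinatorial description of the capacity.

**Proposition 3.4** *Let $a_h$ be the largest size of a stable subset of $\operatorname{int}(B)\cap h\mathbb Z^m$. Then $\kappa(B)=\lim_{h\to0}h^{m-1}a_h$. Moreover, $\kappa(B)\le|E|$ whenever $\operatorname{int}(B)\subseteq C(E)$.*

*Proof.* Lemma 3.2 gives $\liminf h^{m-1}a_h\ge\kappa(B)$. An axis-parallel line contains at most one point of a stable set. For fixed $E$, every stable set $Y\subseteq C(E)\cap h\mathbb Z^m$ therefore satisfies

$$|Y|\le\sum_i|E_i\cap h\mathbb Z^{m-1}|=(|E|+o(1))h^{1-m}.$$

This proves the second claim. A nonempty finite stable set $Y\subseteq B$ lies in $\Gamma(Y+\mathbb R^m_+,0)$, so it is covered by one of the systems in Lemma 3.3 (ii). Hence $\limsup h^{m-1}a_h\le\kappa(B)+\eta$ for every $\eta>0$. □

By Dilworth's theorem [4], $a_h$ can be computed by bipartite matching. In a product of chains, a middle level is a largest stable set [3]. It follows that $\kappa([0,1]^m)$ is the density at $m/2$ of a sum of $m$ independent uniform variables on $[0,1]$. This equals $1$, $3/4$ and $2/3$ for $m=2,3,4$.

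**Example 3.5** For their instance (T4) with $p$ integer variables, the authors of [9] use

$$L'=\{(s-r,-s-r)\mid s\in I\},\qquad U'=\{(s+r,-s+r)\mid s\in I\},$$

where $I=\{-2p,\dots,2p\}$ and $r\ge1$ does not depend on $p$. The bounding box of $B$ is a square whose side length and capacity are $4p+2r$. The set $B$ fills only a fraction $O(1/p)$ of this square. However, it contains the antidiagonal, so $P=\{y_1+y_2\ge0\}$ shows that $\kappa(B)=4p+2r$ as well.

In contrast, take $L'=\{0\}$ and $U'=\{(a,1),(1,a)\}$ with small $a>0$. The bounding box has capacity 1, while two cylinders show that $\kappa(B)\le2a$.

## 4 An asymptotically optimal enclosure algorithm

The algorithm first locates $\partial P_f$ at a coarse scale $\delta$. It then covers the remaining area by few axis-parallel columns and searches along them. A *$\delta$-column in direction $i$* is a set $\pi_i^{-1}(\delta z+[0,\delta)^{m-1})$ with $z\in\mathbb Z^{m-1}$.

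We fix $\alpha,\beta\in\mathbb R$ with $\alpha<y_i$ and $y_i+\varepsilon<\beta$ for all $y\in B$ and $i\in[m]$. For $c\in\mathbb R^{m-1}$, the vector $(\alpha,c)_i$ arises by inserting $\alpha$ at position $i$.

---

**Algorithm 1** Column enclosure algorithm

**Input:** Tolerance $\varepsilon>0$, scale $\delta>0$, bound sets $L',U'$ as in Assumption 2.2
**Output:** Bound sets $L,U$

1. Set $L=L'$ and $U=U'$. After each subproblem below, update $L$ with $\hat y$ and $U$ with $\bar y$.
2. Choose a grid $G\subseteq e^\perp$ of $O(\delta^{1-m})$ points such that every point of the orthogonal projection of $B$ onto $e^\perp$ is within distance $\delta$ of $G$. Solve (SUP$(z,z+e)$) for all $z\in G$. Let $\mathcal A_\delta$ be the resulting enclosure.
3. Choose a smallest family of $\delta$-columns that covers $\mathcal A_\delta$.
4. Put $R=\lfloor\delta/\varepsilon\rfloor+1$ and $h=\delta/R<\varepsilon$. Divide the base of each chosen column into $R^{m-1}$ cells $c+[0,h)^{m-1}$.
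5. For each cell of a column in direction $i$, solve (SUP$(l,u)$) with $l=(\alpha,c+he)_i$ and $u=(\beta,c+\varepsilon e)_i$.

---

**Lemma 4.1** *Algorithm 1 returns an enclosure of width less than $\varepsilon$, and $\mathcal A_\delta\subseteq\Gamma(P_f,2\delta)$.*

*Proof.* All updates preserve the enclosure property. Write $\varphi=\varphi_{P_f}$, and let $y=z'+se\in\mathcal A_\delta$ with $z'\in e^\perp$. Choose $z\in G$ with $\|z-z'\|\le\delta$. Its subproblem gave $\hat y=z+\varphi(z)e\ge\bar y$. After the updates, neither $y<\hat y$ nor $y>\hat y$ is possible. Hence $|s-\varphi(z)|\le\delta$, and $|\varphi(y)|=|\varphi(z')-s|\le2\delta$.

Now suppose that $y$ and $y+\varepsilon e$ both belong to the final enclosure. Then $y\in\mathcal A_\delta$, so $y_{-i}\in c+[0,h)^{m-1}$ for some cell in step 5. On the corresponding segment from $l$ to $u$ there is a point $p=l+t(u-l)$ with $p_i=y_i+\varepsilon$. Since

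$$y_{-i}<c+he\le p_{-i}\le c+\varepsilon e\le y_{-i}+\varepsilon e,$$

we have $y<p\le y+\varepsilon e$. If $\bar t\ge t$, then $y<\hat y$, so $y$ has been removed. If $\bar t<t$, then $\bar y\le\hat y<y+\varepsilon e$, so $y+\varepsilon e$ has been removed. Both cases are contradictions, and (2.1) gives the claim. □

**Theorem 4.2** *Let $B$ be a fixed initial enclosure as in Assumption 2.2. Then*
$$\lim_{\varepsilon\to0}\varepsilon^{m-1}W(B,\varepsilon)=\kappa(B).$$
*Choose $\delta=\delta(\varepsilon)$ with $\delta\to0$ and $\delta/\varepsilon\to\infty$. Then Algorithm 1 solves at most $(\kappa(B)+o(1))\varepsilon^{1-m}$ subproblems, uniformly over all problems with $\mathcal N\subseteq\operatorname{int}(B)$. On each fixed such problem it solves at most $(J(\mathcal N)+o(1))\varepsilon^{1-m}$ subproblems.*

*Proof.* We begin with the upper bounds. Suppose that $\mathcal A_\delta\subseteq C(E)$ for a fixed cylinder system $E$. The $\delta$-columns in direction $i$ whose bases meet $E_i$, taken over all $i$, cover $\mathcal A_\delta$. Their number is $(|E|+o(1))\delta^{1-m}$. Since $R=(1+o(1))\delta/\varepsilon$, the number of subproblems is at most

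$$O(\delta^{1-m})+(|E|+o(1))\delta^{1-m}R^{m-1}=(|E|+o(1))\varepsilon^{1-m}.$$

Let $\eta>0$. By Lemmas 4.1 and 3.3 (ii), for small $\delta$ we can always take $E$ from a fixed finite family with $|E|\le\kappa(B)+\eta$. For a fixed problem, Lemma 3.3 (i) allows $|E|\le J(\mathcal N)+\eta$. Both upper bounds follow as $\eta\to0$.

For the lower bound fix $P\in\mathcal P$ and $0<\eta<J_B(P)$. Put $h=(1+\eta)\varepsilon$, choose $\varepsilon'\in(\varepsilon,h)$, and take $Y$ from Lemma 3.2. Run any method on the problem with $S=Y$ and $f(x)=x$. Its nondominated set is $Y$.

Suppose that some $y\in Y$ is never returned, and consider the feasible set

$$Y':=(Y\setminus\{y\})\cup\{y+\varepsilon'e\}\subseteq\operatorname{int}(B).$$

Since scalarizations are nondecreasing, every answer given for $Y$ is also a valid answer for $Y'$. The output must therefore be an enclosure for both problems.

Every other point of $Y$ exceeds $y$ by at least $h$ in some component. Thus $y+\varepsilon'e$ is nondominated in $Y'$. The output contains both $y$ and $y+\varepsilon'e$, so its width exceeds $\varepsilon$ by (2.1). This is a contradiction.

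All points of $Y$ are therefore returned, which gives

$$W(B,\varepsilon)\ge|Y|\ge(J_B(P)-\eta)(1+\eta)^{1-m}\varepsilon^{1-m}$$

for small $\varepsilon$. Let $\eta\to0$ and take the supremum over $P$. □

The subproblems form two rounds, each of which can be solved in parallel. Step 3 is a finite covering problem whose size depends only on $B$ and $\delta$, and $\delta$ may tend to zero arbitrarily slowly. The theorem also identifies the best guarantee that a fixed warm start can provide for a given problem.

**Corollary 4.3** *For every (MOP), $\inf_B\kappa(B)=J(\mathcal N)$, where $B$ ranges over all initial enclosures satisfying Assumption 2.2.*

*Proof.* Always $\kappa(B)\ge J_B(P_f)=J(\mathcal N)$. Conversely, start from any valid box and let $\eta>0$. By Lemmas 3.3 (i) and 4.1, for small $\delta$ the set $\mathcal A_\delta=\mathcal A(L,U)$ lies in some $C(E)$ with $|E|\le J(\mathcal N)+\eta$. By compactness, so does $B:=\mathcal A(L-se,U+se)$ for small $s>0$. This set satisfies Assumption 2.2, and Proposition 3.4 gives $\kappa(B)\le J(\mathcal N)+\eta$. □

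Thus Algorithm 1, started from a single box, asymptotically matches the guarantee of every fixed warm start. Its first round builds a suitable one at a cost of lower order.

## 5 Local upper bounds at finite precision

If $\mathcal N$ has $(m-1)$-dimensional measure zero, then $J(\mathcal N)=0$ and Theorem 4.2 only gives $o(\varepsilon^{1-m})$ subproblems. To obtain a rate, we count local upper bounds.

For a finite set $Z$, let $U(Z,U')$ be the set of maximal points of $(U'-\mathbb R^m_+)\setminus(Z+\operatorname{int}\mathbb R^m_+)$. This is the result of updating $U'$ with all points of $Z$. Clearly

$$U(Z,U')\subseteq\bigcup_{u'\in U'}U(Z,\{u'\}).\tag{5.1}$$

As in [13], a point $u\le u'$ belongs to $U(Z,\{u'\})$ if and only if

- (a) no $z\in Z$ satisfies $z<u$, and
- (b) for each $i$ with $u_i<u'_i$, some $z\in Z$ satisfies $z_i=u_i$ and $z_{-i}<u_{-i}$.

**Theorem 5.1** *There is a constant $C_m$, depending only on $m$, with the following property. Let $M\ge1$ and $k\ge0$ be real numbers. Let $Z\subseteq\mathbb R^m$ have at most $M^k$ points and at most $M$ distinct values in each component. Then every finite stable set $U'$ satisfies*
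$$|U(Z,U')|\le C_m\,|U'|\,M^{mk/(k+1)}.$$

Each component of a local upper bound can be recovered from leading binary digits of the other components. These digits are in turn determined by a single point of $Z$, so they carry little information. The next lemma combines $m$ such recovery rules.

We write $H$ for Shannon entropy in bits, and all logarithms have base 2. For $T\in\mathbb N$ put $X:=[m]\times[T]$ and $X_j:=\{j\}\times[T]$. For random variables $(\xi_x)_{x\in X}$ and $D\subseteq X$, put $\xi_D:=(\xi_x)_{x\in D}$.

**Lemma 5.2** *Let $(\xi_x)_{x\in X}$ be binary random variables. For each $i\in[m]$, let $R_i\subseteq X\setminus X_i$ be such that $\xi_{X_i}$ is a function of $\xi_{R_i}$. Fix a linear order $\prec$ on $X$ and put*
$$\omega_i(x):=H\big(\xi_x\mid\xi_{\{x'\in R_i\,:\,x'\prec x\}}\big)\ \text{ for }x\in R_i,\qquad\omega_i(x):=0\ \text{ otherwise}.$$
*With $c_x(s):=|\{i\in[m]\mid\omega_i(x)>s\}|$ it holds that*
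$$H(\xi_X)\le\sum_{x\in X}\int_0^1\frac{c_x(s)}{c_x(s)+1}\,ds .$$

*Proof.* Conditioning does not increase entropy. Hence the chain rule gives, for all $D\subseteq X$,

$$H(\xi_{R_i}\mid\xi_D)\le\sum_{x\in R_i\setminus D}\omega_i(x).\tag{5.2}$$

Fix an ordering of $[m]$. For $x\in X_j$, let $v(x)$ be the maximum of $\omega_i(x)$ over all $i$ preceding $j$, with $v(x)=0$ if $j$ comes first. We claim that

$$H(\xi_X)\le\sum_{x\in X}v(x).\tag{5.3}$$

Let $D$ be a minimizer of $F(D):=H(\xi_D)-\sum_{x\in D}v(x)$ of largest cardinality. Suppose that $D\ne X$, and let $i$ be the first index with $X_i\not\subseteq D$. Each $x\in R_i\setminus D$ lies in some $X_j$ with $j$ after $i$, so $\omega_i(x)\le v(x)$. For $D':=D\cup R_i\cup X_i$, inequality (5.2) yields

$$H(\xi_{D'})-H(\xi_D)=H(\xi_{R_i}\mid\xi_D)\le\sum_{x\in D'\setminus D}v(x).$$

Thus $F(D')\le F(D)$, which contradicts the choice of $D$. Hence $F(X)\le F(\emptyset)=0$, proving (5.3).

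Now choose the ordering uniformly at random. For $x\in X_j$, the event $v(x)>s$ means that $j$ is preceded by at least one of $c_x(s)$ specified other indices. Its probability is $c_x(s)/(c_x(s)+1)$. Since $0\le v(x)\le1$, taking expectations in (5.3) completes the proof. □

*Proof of Theorem 5.1.* By (5.1) we may assume $U'=\{u'\}$. We discard all $z\in Z$ that do not satisfy $z<u'$, since they have no effect. Write $U=U(Z,\{u'\})$. We first treat the case $1\le k\le m-1$.

*Step 1: Encoding.* For each $i$, add a dummy point to $Z$ whose $i$-th component is $u'_i$. Its other components equal a number below all values that occur. Property (a) remains true. Now every $u\in U$ has, for every $i$, a point $z^i(u)\in Z$ with

$$z^i_i(u)=u_i,\qquad z^i_{-i}(u)<u_{-i}.$$

Fix these points. Replace the values in each component by their ranks $0,1,2,\dots$, written with $T:=\lceil\log(M+2)\rceil$ binary digits, most significant first. Then $2^T\le6M$, and the enlarged set satisfies

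$$\log|Z|\le\lambda:=kT+\log(m+1).$$

For $j\ne i$, let $\theta_{ij}\in[T]$ be the first position at which $z^i_j(u)$ and $u_j$ differ. At that position $z^i_j(u)$ has digit 0 and $u_j$ has digit 1. We call $\theta=(\theta_{ij})_{i\ne j}$ the *type* of $u$.

Fix a type that occurs, and let $U_\theta$ be the set of points of that type. Draw $u$ uniformly from $U_\theta$, and let $\xi_{(j,\tau)}$ be digit $\tau$ of $u_j$. Put

$$R_i:=\{(j,\tau)\mid j\ne i,\ \tau\le\theta_{ij}\}.$$

The digits $\xi_{R_i}$ are determined by $z^i(u)$, so $H(\xi_{R_i})\le\lambda$.

They also determine $u_i$. If $u,\tilde u\in U_\theta$ agree on $R_i$, then $z^i_{-i}(u)<\tilde u_{-i}$. Property (a) forces $\tilde u_i\le z^i_i(u)=u_i$, and symmetry gives equality. Thus Lemma 5.2 applies for every order $\prec$.

*Step 2: The size of one type.* By the chain rule,

$$\sum_x\int_0^1c_x(s)\,ds=\sum_i\sum_x\omega_i(x)=\sum_iH(\xi_{R_i})\le m\lambda .$$

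We use the identity

$$\frac c{c+1}=\frac{k^2+c}{(k+1)^2}-\frac{(c-k)^2}{(c+1)(k+1)^2}.$$

Here $c+1\le m$ and $k+1\le m$. Since $H(\xi_X)=\log|U_\theta|$ and $|X|=mT$, Lemma 5.2 gives

$$\log|U_\theta|\le\frac{mk}{k+1}T+m\log(m+1)-\frac1{m^3}\sum_x\int_0^1(c_x(s)-k)^2\,ds.\tag{5.4}$$

*Step 3: Summation over types.* Put $\rho(\theta):=\max_{i\ne j}\min\{\theta_{ij},T-\theta_{ij}\}$, and let the maximum be attained at $(i_0,j_0)$. Choose $\prec$ to begin with $(j_0,1),\dots,(j_0,T)$.

For $x=(j_0,\tau)$, all indices $i\ne j_0$ with $\theta_{ij_0}\ge\tau$ then have the same weight $\omega_i(x)$. It is the entropy of digit $\tau$ of $u_{j_0}$ given its earlier digits. The other weights vanish. Therefore

$$c_x(s)\in\{0,b_\tau\},\qquad b_\tau:=|\{i\ne j_0\mid\theta_{ij_0}\ge\tau\}|.$$

The sequence $b_\tau$ is nonincreasing and drops by at least one after $\tau_0:=\theta_{i_0j_0}$. So either $b_\tau\ge k+\frac12$ for all $\tau\le\tau_0$, or $b_\tau\le k-\frac12$ for all $\tau>\tau_0$.

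Since also $|0-k|\ge1$, at least $\rho(\theta)$ elements $x$ satisfy $|c_x(s)-k|\ge\frac12$ for all $s$. From (5.4) we obtain

$$|U_\theta|\le(m+1)^m(6M)^{mk/(k+1)}\,2^{-\rho(\theta)/(4m^3)}.$$

At most $(2\rho+1)^{m(m-1)}$ types have $\rho(\theta)=\rho$. Hence

$$|U|\le\big(6(m+1)\big)^mM^{mk/(k+1)}\sum_{\rho=0}^\infty(2\rho+1)^{m(m-1)}2^{-\rho/(4m^3)}.$$

The series converges and depends only on $m$.

*Step 4: The remaining values of $k$.* Return to the set $Z$ without dummy points. Let $k<1$ and $n=|Z|\ge1$, the case $Z=\emptyset$ being trivial. Applying the result with $(n,1)$ in place of $(M,k)$ gives $|U|\le C_mn^{m/2}\le C_mM^{mk/(k+1)}$.

For $k>m-1$, note that $U$ is stable and has at most $M+1$ values per component. Thus $|U|\le(M+1)^{m-1}\le2^{m-1}M^{mk/(k+1)}$. □

The following example extends the usual construction for the order $n^{\lfloor m/2\rfloor}$ from pairs of components to larger blocks.

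**Example 5.3** Let $k\in[m-1]$ and $r=\lceil m/(k+1)\rceil$. Partition $[m]$ into blocks $I_1,\dots,I_r$ of size at most $k+1$. For a large integer $R$, let $Z$ consist of all integer points that are positive on one block, have sum $R$ there, and vanish elsewhere. The assumptions of Theorem 5.1 hold with $M=(r+1)R$. Take $u'=2Re$.

Consider any integer point $u\ge2e$ with $\sum_{j\in I_a}u_j=R+|I_a|-1$ for all $a$. An integer point $z<u$ has all block sums at most $R-1$, so (a) holds. For $i\in I_a$, keep $u_i$, subtract one from the other components in $I_a$, and set the rest to zero. The result belongs to $Z$, so (b) holds.

There are $\Omega(M^{m-r})$ such points $u$. Thus Theorem 5.1 is sharp up to the constant if $k+1$ divides $m$. For the other integers $k\in[m-1]$, its exponent exceeds the optimal one by less than 1.

For discrete problems, the generic method of [13, Section 2.5] finds $\mathcal N$ with exactly $|\mathcal N|+|U(\mathcal N,\{u'\})|$ solver calls. If $\mathcal N$ satisfies the assumptions of Theorem 5.1, it therefore needs at most $|\mathcal N|+C_mM^{mk/(k+1)}$ calls.

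## 6 Enclosures of sparse nondominated sets

Let $\lceil y\rceil$ be the smallest point of $\varepsilon\mathbb Z^m$ that is at least $y$. Put $\lceil\mathcal N\rceil:=\{\lceil y\rceil\mid y\in\mathcal N\}$ and $n_\varepsilon:=|\lceil\mathcal N\rceil|$. Thus $n_\varepsilon$ counts the grid cells that meet $\mathcal N$.

We change AdEnA by searching directly below an upper bound and by rounding the update points for $U$. This resembles the joint enumeration of minimal feasible and maximal infeasible grid points in [5]. We also require $\bar y\in\mathcal N$. As in [8], this costs at most one further subproblem per iteration.

---

**Algorithm 2** Rounded variant of AdEnA

**Input:** Tolerance $\varepsilon>0$, bound sets $L',U'$ as in Assumption 2.2
**Output:** Bound sets $L,U$

1. Set $L=L'$ and $U=U'$.
2. While there are $l\in L$ and $u\in U$ with $l+\varepsilon e<u$:
   - Select any such $u$ and put $u^-:=\lceil u\rceil-\varepsilon e$.
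   - Solve (SUP$(u^-,u)$), choosing an optimal solution with $\bar y\in\mathcal N$.
   - Update $L$ with $\hat y$ and $U$ with $\lceil\bar y\rceil$.

---

**Theorem 6.1** *Algorithm 2 returns an enclosure of width at most $\varepsilon$ after at most*
$$n_\varepsilon+\max_{Z\subseteq\lceil\mathcal N\rceil}|U(Z,U')|\tag{6.1}$$
*iterations. Let $\Delta$ be the diameter of $\mathcal N$. If $M\ge\Delta/\varepsilon+2$ and $n_\varepsilon\le M^k$, then (6.1) is at most $n_\varepsilon+C_m|U'|M^{mk/(k+1)}$.*

*In particular, for a fixed problem and initial enclosure with $n_\varepsilon=O(\varepsilon^{-k})$, where $0<k\le m-1$, the algorithm solves $O(\varepsilon^{-mk/(k+1)})$ subproblems.*

*Proof.* The updates preserve the enclosure property because $\lceil\bar y\rceil\in P_f$. At any time $U=U(Z,U')$, where $Z\subseteq\lceil\mathcal N\rceil$ is the set of rounded points found so far. The point $u^-$ is the largest grid point strictly below $u$, and $u^-\ge u-\varepsilon e$.

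If $\bar t\le0$, then $\lceil\bar y\rceil\le u^-<u$. No earlier point of $Z$ was strictly below $u$, so $Z$ grows. This happens at most $n_\varepsilon$ times.

If $\bar t>0$, then $u^-\notin P_f$. No point of $\lceil\mathcal N\rceil$ is then strictly below $u$, so $u$ stays in $U$ permanently. Moreover $\hat y>u-\varepsilon e$, and after the update no lower bound is strictly below $\hat y$. Thus $u$ is never selected again. These iterations therefore correspond to distinct elements of the current set $U$.

This proves (6.1), and the stopping rule gives the width. Each component of $\lceil\mathcal N\rceil$ takes at most $\Delta/\varepsilon+2$ values, so Theorem 5.1 gives the second bound. For the last claim, take $M=c/\varepsilon$ with a sufficiently large constant $c$. □

The condition $n_\varepsilon=O(\varepsilon^{-k})$ holds, for instance, if $f$ is Lipschitz on $S$ and all but $k$ variables are integer. We finally show that the rate is optimal for methods based on (SUP$(l,u)$) when $k+1$ divides $m$, and that a warm start can change the exponent.

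With $k$, $r$ and the blocks $I_a$ from Example 5.3, let $a(j)$ be the index of the block containing $j$. Consider the mixed-integer linear problem

$$\min_{x,v}\ (x_{a(j)}+v_j)_{j\in[m]}\quad\text{s.t.}\quad\sum_{a=1}^rx_a=1,\quad\sum_{j\in I_a}v_j=x_a\ \ (a\in[r]),\quad x\in\{0,1\}^r,\ v\ge0.\tag{Ex}$$

Its image set is the union of the simplices

$$Y_a:=\Big\{y\ \Big|\ y_j\ge1\ (j\in I_a),\ \sum_{j\in I_a}(y_j-1)=1,\ y_j=0\ (j\notin I_a)\Big\}.$$

Hence $n_\varepsilon=O(\varepsilon^{-k})$.

**Theorem 6.2** *(i) Let $B=[-e,3e]$. Every method in the sense of Definition 2.3 that uses only subproblems (SUP$(l,u)$) solves $\Omega(\varepsilon^{-(m-r)})$ of them on (Ex). This holds even if all returned points are nondominated.*

*(ii) There are fixed sets $L',U'$ with $r$ points each from which Algorithm 2 solves only $O(\varepsilon^{-k})$ subproblems on (Ex).*

*Proof.* (i) Let $\varepsilon<1/(4m)$ and consider the $(m-r)$-dimensional polytope

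$$Q:=\Big\{q\ \Big|\ q\ge\big(1+\tfrac1{2m}\big)e,\ \sum_{j\in I_a}(q_j-1)=1\ \text{for all }a\Big\}.$$

We claim that for every $q\in Q$ some subproblem has $\hat y\ge q-2\varepsilon e$. Otherwise, add the point $y=q-se$ to the image set, where $s=2\varepsilon$ or $s=\varepsilon/2$. No $\hat y$ satisfies $y\le\hat y$. Hence all returned points stay optimal, and none becomes dominated. The point $y$ lies in $\operatorname{int}(B)$ and is nondominated, since its block sums are too small for it to belong to $P_f$. The output must therefore contain both choices of $y$. Its width is then at least $3\varepsilon/2$, a contradiction.

If $\hat y\ge q-2\varepsilon e$, then $\hat y>e$. Since $\hat y\notin\operatorname{int}(P_f)$, we have $\sum_{j\in I_a}(\hat y_j-1)\le1$ for every $a$. Thus all components of $\hat y-q$ are at least $-2\varepsilon$, and its block sums are nonpositive. It follows that $\|\hat y-q\|\le2k\varepsilon$. Covering $Q$ by balls of this radius requires $\Omega(\varepsilon^{-(m-r)})$ centers.

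(ii) Let $\chi^a$ be the indicator vector of $I_a$. Take the lower bounds $l^a=\chi^a-e/3$ and the upper bounds $u^a=2\chi^a+e/3$. Assumption 2.2 holds because $l^a<y<u^a$ for all $y\in Y_a$.

Only rounded points of $Y_a$ can lie strictly below $u^a$. For $Z\subseteq\lceil\mathcal N\rceil$, a point of $U(Z,\{u^a\})$ therefore has components in $\{0,1/3\}$ outside $I_a$. Each component in $I_a$ has $O(1/\varepsilon)$ possible values, and by stability one of them is determined by the other components. Hence $|U(Z,\{u^a\})|=O(\varepsilon^{-k})$. Now apply (5.1) and (6.1). □

For $m=12$ and $k=2$, four lower and four upper bounds thus reduce the cost from order $\varepsilon^{-8}$ to $O(\varepsilon^{-2})$. They do so by excluding the area around $Q$, which contains no nondominated point.

## 7 Conclusions

For methods that access a general problem (MOP) only through monotone scalarizations, the asymptotic worst-case cost after a fixed warm start is determined exactly by its capacity. Algorithm 1 attains this cost in two rounds. For sparse nondominated sets, Theorem 5.1 gives a smaller exponent without regularity assumptions. In that regime, excluding empty areas as proposed in [9] can lower the exponent itself.

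Some questions remain open. Theorem 4.2 gives no rate for its error term, and it does not claim that $J(\mathcal N)$ is the optimal constant on every individual problem. We have proved sharpness of Theorem 5.1 only for positive integers $k$ such that $k+1$ divides $m$, and the constant $C_m$ from the proof is large. The two algorithms have not been tested numerically.
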